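\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}

\title{Steering a Bessel process to a small target:\\ a short proof of Clark's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bessel process of dimension $n\in(0,2)$ is run at a rate $R(x/\sqrt{T-t})\in[r_1,r_2]$, where $0<r_1<r_2$, with the aim of ending near the origin at time $T$. Clark found the best exponent for the probability of ending in $[0,\epsilon]$ and showed that one step function $R$, unique up to null sets, attains it. I give a short proof that uses no spectral or perturbation theory. A Wronskian identity expresses the loss in the exponent as a weighted $L^1$ distance from $R$ to the step function, which yields optimality and uniqueness together. The proof also determines the probability up to constant factors for every Borel $R$ with values in $[r_1,r_2]$.
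\end{abstract}

\section{Introduction}

Fix $n\in(0,2)$, $y\geq0$, $T>0$, and $0<r_1<r_2$. A \emph{strategy} is a Borel function $R:[0,\infty)\to[r_1,r_2]$. Let $\bx_t\geq0$ be the $n$-dimensional Bessel process, reflected at the origin, whose diffusion rate at $(x,t)$ is $R(x/\sqrt{T-t})$. Thus $\bx$ is a weak solution on $[0,T]$ of
\begin{equation}\label{SDE}
d(\bx_t^2)=nD_t\,dt+2\sqrt{D_t}\,\bx_t\,d\mathbf{B}_t,\qquad D_t=R\Big(\frac{\bx_t}{\sqrt{T-t}}\Big),\qquad \bx_0=y,
\end{equation}
where $\mathbf B$ is a Brownian motion. This is the process that Clark~\cite{Clark} describes through its forward Kolmogorov equation. Everything below applies to any weak solution. The performance of $R$ is measured by
\begin{equation}\label{Exponent}
\mathcal{I}(R):=\lim_{\epsilon\searrow0}\Big\{n-\frac{\log\PP[\bx_T\leq\epsilon]}{\log\epsilon}\Big\},
\end{equation}
which is zero for constant strategies. The problem is to show that the limit exists and to maximize it.

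The answer involves the modified Bessel functions $I_\nu$ and $K_\nu$. In the notation of~\cite{Clark}, put
\[
S^-_\nu(x):=x^{-\nu}I_\nu(x),\qquad S^+_\nu(x):=x^{-\nu}K_\nu(x),\qquad
Y^\pm_{\nu,\eta}(x):=\int_0^\infty z^{\eta-1}S^\pm_\nu(xz)\,e^{-\frac{z^2+x^2}{2}}\,dz.
\]
From now on $\nu:=\frac{n-2}{2}$ and $V:=\sqrt{r_2/r_1}$. Consider the following equations for $\eta,\kappa>0$:
\begin{equation}\label{System}
\frac{Y^+_{\nu+1,\eta+2}(\kappa/V)}{Y^+_{\nu,\eta}(\kappa/V)}=\frac{n-\eta-\kappa^2/V^2}{\kappa^2/V^2},
\qquad
\frac{\kappa^{2-n}\int_0^\kappa Y^-_{\nu,\eta}(a)\,a^{n-1}e^{\frac{a^2-\kappa^2}{2}}\,da}{Y^-_{\nu,\eta}(\kappa)}=1.
\end{equation}
Write $\chi$ for the indicator of a condition.

\begin{theorem}\label{Main}
Let $n\in(0,2)$, $y\geq0$, $T>0$, and $0<r_1<r_2$. The system~\eqref{System} has exactly one solution $\eta=\eta(n,V)$, $\kappa=\kappa(n,V)$ in positive numbers. The limit~\eqref{Exponent} exists for every strategy $R$, and
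\[
\max_R\,\mathcal I(R)=\eta(n,V).
\]
A strategy attains the maximum if and only if it agrees Lebesgue almost everywhere with
\begin{equation}\label{Rstar}
R^*(x):=r_1\,\chi\big(x\leq\kappa\sqrt{r_1}\big)+r_2\,\chi\big(x>\kappa\sqrt{r_1}\big).
\end{equation}
\end{theorem}

\begin{remark}
This is Theorem~1.1 of~\cite{Clark}, except that strategies are there required to tend to $r_2$ at infinity. Since $R^*$ does so, the statement above contains Clark's. The proof also sharpens~\eqref{Exponent}: for small $\epsilon$, the probability $\PP[\bx_T\leq\epsilon]$ lies between two positive multiples of $\epsilon^{\,n-\mathcal I(R)}$.
\end{remark}

\subsection{Discussion and earlier work}

In self-similar variables the process has generator $\frac12\LL$, where
\[
\LL:=x\frac{d}{dx}+R(x)\Delta_n,\qquad \Delta_n:=\frac{d^2}{dx^2}+\frac{n-1}{x}\frac{d}{dx}.
\]
Clark proves that $\LL$ is self-adjoint with compact resolvent in a weighted space $L^2(w\,dx)$, and that $\LL$ and $\Delta_n$ are bounded relative to each other. He analyzes the sign of $\Delta_n\phi$ for the principal eigenfunction $\phi$ of a general strategy, and reduces to step functions by perturbation theory. A further argument places smoothed hitting probabilities in the domain of $\LL$.

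None of these steps is needed here. I obtain $\phi$ from an initial value problem and relate its eigenvalue to~\eqref{Exponent} by It\^o's formula. If $\Phi$ is the explicit eigenfunction for $R^*$, integrating the derivative of the Wronskian of $\Phi$ and $\phi$ gives
\begin{equation}\label{Gap}
\eta-\mathcal I(R)=\frac{\int_0^\infty |R-R^*|\,|\Delta_n\Phi|\,\phi\,w\,dx}{\int_0^\infty \Phi\,\phi\,w\,dx}.
\end{equation}
Both the maximum and the uniqueness of the maximizer can be read from this formula. The change of variables, the weight $w$, and the function $\Phi$ with its matching conditions come from~\cite{Clark}, and~\eqref{Gap} is an exact counterpart of the first-order perturbation formula used there. No result of~\cite{Clark} is assumed.

The Bellman equation of the control problem is Barenblatt's equation of elasto-plastic filtration, and $\Phi$ is its self-similar profile. Such profiles go back to Barenblatt and Sivashinskii~\cite{BS}. Kamin, Peletier, and V\'azquez~\cite{KPV} constructed them by shooting and proved that they govern long-time behavior. Meneses Pacheco~\cite{Meneses} describes them through Kummer and Tricomi functions. Armstrong and Trokhimtchouk~\cite{AT} extended the results of~\cite{KPV} to homogeneous, uniformly parabolic, fully nonlinear equations. In integer dimensions, \cite{KPV,AT} give the decay exponent of the value function, whereas Theorem~\ref{Main} also concerns each individual measurable strategy and fractional $n$. For early work on the control problem see McNamara~\cite{McNamara}, and for discrete-time versions see~\cite{GPZ,AZ}.

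The tools below are classical: Sturm comparison, a Lyapunov drift inequality, and the description of a principal eigenvalue as the last parameter admitting a positive solution (see~\cite{Pinsky}). Gaussian barriers like~\eqref{Gauss} are used to control tails in~\cite[Section~3]{AT}.

The proof is arranged in four parts.
\begin{itemize}
\item Section~\ref{SecDyn} passes to self-similar variables.
\item Section~\ref{SecGen} constructs $\phi$ and shows that its eigenvalue determines $\mathcal I(R)$.
\item Section~\ref{SecExt} solves~\eqref{System} and constructs $\Phi$.
\item Section~\ref{SecProof} derives~\eqref{Gap} and the theorem.
\end{itemize}
Constants $c,C>0$ may depend on $n,y,T,r_1,r_2,R$ and may change from line to line.

\section{The dynamics in self-similar variables}\label{SecDyn}

Fix a strategy $R$. For $s\geq0$ set $Z_s:=\bx_t/\sqrt{T-t}$, where $t=T(1-e^{-s})$. By~\eqref{SDE},
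\begin{equation}\label{ZSDE}
d(Z_s^2)=\big(Z_s^2+nR(Z_s)\big)\,ds+2\sqrt{R(Z_s)}\,Z_s\,d\mathbf B'_s,\qquad Z_0=b:=y/\sqrt T,
\end{equation}
for a Brownian motion $\mathbf B'$. Let $\mathbf D$ be the set of $f\in C^1[0,\infty)$ such that
\[
x^{n-1}f'(x)=\int_0^x v^{n-1}h(v)\,dv\qquad(x>0)
\]
for some Borel function $h$ that is bounded on bounded sets. Write $\Delta_nf:=h$ and $\LL f:=xf'+Rh$. The next lemma holds for every choice of such an $h$.

\begin{lemma}\label{Dynkin}
If $f\in\mathbf D$ and both $f$ and $\LL f$ are bounded, then
\[
\E f(Z_s)=f(b)+\frac12\int_0^s\E\big[\LL f(Z_u)\big]\,du.
\]
\end{lemma}

\begin{proof}
Subtract a constant so that $f(0)=0$, and let $\tau$ be the hitting time of a level $L>b$. Consider the bounded Borel functions $h$ on $[0,L]$ whose associated $f$ satisfies
\[
\E f(Z_{s\wedge\tau})=f(b)+\frac12\,\E\int_0^{s\wedge\tau}\LL f(Z_u)\,du.
\]
They form a vector space. It contains $x^{2k}$ for each integer $k\geq0$, since $f$ is then a multiple of $x^{2k+2}$ and It\^o's formula applies to~\eqref{ZSDE}. It is closed under bounded pointwise limits, since $f$ and $f'$ then converge boundedly too. By the monotone class theorem it contains every bounded Borel $h$. Now let $L\to\infty$.
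\end{proof}

For $\alpha\in(0,1)$ put $g_\alpha(x):=\exp\big(-\frac{\alpha x^2}{2r_2}\big)$. For every $r\in[r_1,r_2]$,
\begin{equation}\label{Gauss}
xg_\alpha'+r\Delta_ng_\alpha=\Big(-\frac{\alpha x^2}{r_2}+\frac{r\alpha^2x^2}{r_2^2}-\frac{rn\alpha}{r_2}\Big)g_\alpha\leq-\frac{\alpha(1-\alpha)}{r_2}\,x^2g_\alpha.
\end{equation}
The following lemma handles the last $\epsilon^2$ units of time.

\begin{lemma}\label{Last}
Let $0<\epsilon<\sqrt T$ and $s=\log(T/\epsilon^2)$. For $L>0$ and $\theta:=\sqrt{2(L^2+nr_2)}$,
\[
\PP[\bx_T\leq\epsilon]\leq e^{\frac1{4r_2}}\,\E g_{1/4}(Z_s)
\qquad\text{and}\qquad
\PP[\bx_T\leq\theta\epsilon]\geq\tfrac12\,\PP[Z_s\leq L].
\]
\end{lemma}

\begin{proof}
Note that $Z_s=\bx_{T-\epsilon^2}/\epsilon$. By It\^o's formula and~\eqref{Gauss}, the bounded process $g_{1/2}\big(\bx_t/\sqrt{T+\epsilon^2-t}\big)$ is a supermartingale. Its values at times $T-\epsilon^2$ and $T$ are $g_{1/4}(Z_s)$ and $g_{1/2}(\bx_T/\epsilon)$, which gives the first bound. On the event $\{Z_s\leq L\}$, equation~\eqref{SDE} gives $\E[\bx_T^2\mid Z_s]\leq(L^2+nr_2)\epsilon^2$. The second bound follows by Markov's inequality.
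\end{proof}

\section{The principal eigenfunction of the generator}\label{SecGen}

Define
\[
m(x):=x^{n-1}\exp\Big(\int_0^x\frac{v\,dv}{R(v)}\Big),\qquad w:=\frac mR,\qquad W[f,g]:=m\,(fg'-gf').
\]
For $f\in\mathbf D$ one has $(mf')'=w\LL f$ a.e., and $f'(x)=O(x)$ at the origin. Hence, for $f,g\in\mathbf D$, the Wronskian $W[f,g]$ is locally absolutely continuous, with
\begin{equation}\label{Wronskian}
W[f,g](0+)=0\qquad\text{and}\qquad W[f,g]'=w\,(f\LL g-g\LL f)\quad\text{a.e.}
\end{equation}

\begin{proposition}\label{Ground}
For every strategy $R$ there are $\lambda>0$ and $\phi\in\mathbf D$, with $0<\phi\leq1$ and $\LL\phi=-\lambda\phi$, such that:
\begin{enumerate}
\item $\phi\leq Cg_{1/2}$, and $m\phi$ and $m|\phi'|$ grow at most polynomially at infinity.
\item $c\,\epsilon^\lambda\leq\PP[\bx_T\leq\epsilon]\leq C\epsilon^\lambda$ for all small $\epsilon$. In particular, $\mathcal I(R)$ exists and equals $n-\lambda$.
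\end{enumerate}
\end{proposition}

\begin{proof}
For $\mu\geq0$ consider the initial value problem
\begin{equation}\label{Volterra}
\phi_\mu(0)=1,\qquad -m(x)\phi_\mu'(x)=\mu\int_0^xw\phi_\mu\,dv.
\end{equation}
It reads $\phi_\mu=1-\mu A\phi_\mu$, where $Af(x):=\int_0^xm(a)^{-1}\int_0^awf\,dv\,da$. Since $m(a)^{-1}\int_0^aw\,dv\leq a/(nr_1)$, induction gives $0\leq A^k1\leq\frac1{k!}\big(\frac{x^2}{2nr_1}\big)^k$. So $\phi_\mu:=\sum_{k\geq0}(-\mu)^kA^k1$ solves~\eqref{Volterra}, and $\phi_\mu(x)$ and $\phi_\mu'(x)$ are jointly continuous in $(\mu,x)$. Differentiating~\eqref{Volterra} shows that $\phi_\mu\in\mathbf D$ and $\LL\phi_\mu=-\mu\phi_\mu$.

The set $\Lambda:=\{\mu\geq0:\phi_\mu\geq0\text{ on }[0,\infty)\}$ is closed, and contains $0$ because $\phi_0=1$. If $0<\mu\in\Lambda$, then~\eqref{Volterra} shows that $\phi_\mu$ is strictly decreasing, hence positive, and that
\[
\phi_\mu(1)\geq\phi_\mu(1)-\phi_\mu(2)\geq\mu\,\phi_\mu(1)\int_0^1w\,dv\int_1^2\frac{da}{m(a)}.
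\]
Thus $\Lambda$ is bounded. Set $\lambda:=\max\Lambda$ and $\phi:=\phi_\lambda$, so that $0<\phi\leq1$.

\medskip
\noindent\emph{Part (1).} For $\mu>\lambda$ the function $\phi_\mu$ has a first zero $L_\mu$. Since $\phi>0$, continuity gives $L_\mu\to\infty$ as $\mu\searrow\lambda$. By~\eqref{Gauss} and~\eqref{Wronskian},
\[
W[g_{1/2},\phi_\mu]'\geq w\,g_{1/2}\,\phi_\mu\Big(\frac{x^2}{4r_2}-\mu\Big)\geq0\qquad\text{a.e. on }\big[2\sqrt{r_2\mu},\,L_\mu\big].
\]
This Wronskian is nonpositive at $L_\mu$, where $\phi_\mu=0$ and $\phi_\mu'\leq0$. It is therefore nonpositive on the whole interval. Letting $\mu\searrow\lambda$ gives
\begin{equation}\label{Slope}
-\phi'(x)\geq\frac{x}{2r_2}\,\phi(x)\qquad\text{for }x>2\sqrt{r_2\lambda}.
\end{equation}
Hence $\phi\leq Cg_{1/2}$, and in particular $\lambda\neq0$. Put $J:=-m\phi'>0$. For large $x$, \eqref{Slope} and~\eqref{Volterra} give
\[
m\phi\leq\frac{2r_2}{x}\,J\qquad\text{and}\qquad J'=\lambda w\phi\leq\frac{2\lambda r_2}{r_1x}\,J\quad\text{a.e.}
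\]
So $J$, and with it $m\phi$, grows at most polynomially.

\medskip
\noindent\emph{Part (2).} Lemma~\ref{Dynkin} gives $\E\phi(Z_s)=\phi(b)e^{-\lambda s/2}$. Let $g:=g_{1/4}$. By~\eqref{Gauss}, $\LL g+(\lambda+1)g$ is bounded above, and is negative outside a compact interval. Since $\phi$ is continuous and positive,
\[
\LL g\leq-(\lambda+1)g+C\phi.
\]
By Lemma~\ref{Dynkin} again, $N(s):=e^{\lambda s/2}\,\E g(Z_s)$ satisfies $2N'\leq-N+C\phi(b)$ a.e. It is therefore bounded by a constant $N_0$. Next, $\phi/g\to0$ at infinity by Part~(1), so there is an $L$ with
\[
\phi(x)\leq\chi(x\leq L)+\frac{\phi(b)}{2N_0}\,g(x)\qquad\text{for all }x\geq0.
\]
Evaluate this at $Z_s$ and take expectations. Altogether,
\[
\E g(Z_s)\leq N_0\,e^{-\lambda s/2}\qquad\text{and}\qquad\PP[Z_s\leq L]\geq\tfrac12\phi(b)\,e^{-\lambda s/2}.
\]
Lemma~\ref{Last} finishes the proof, because $e^{-\lambda s/2}=(\epsilon/\sqrt T)^\lambda$ there.
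\end{proof}

\section{The extremal strategy}\label{SecExt}

I use the following standard properties of Bessel functions~\cite[Sections~9.6--9.7]{AS}, for $\nu=\frac{n-2}2\in(-1,0)$. The functions $S^\pm_\nu$ and $S^\pm_{\nu+1}$ are positive, are $O(xe^{\mp x})$ at infinity, and satisfy
\[
\Delta_nS^\pm_\nu=S^\pm_\nu,\qquad (S^\pm_\nu)'=\mp xS^\pm_{\nu+1}.
\]
At the origin $S^+_{\nu+1}(x)=O(x^{-n})$, and the other three have finite positive limits. These bounds justify the differentiations under the integral sign and the integration by parts below.

For $\eta\in(0,n)$ write $Y_\pm:=Y^\pm_{\nu,\eta}$ and $u_\pm:=e^{x^2/2}Y_\pm$. Then
\begin{equation}\label{Uprime}
u_\pm'=\mp xe^{x^2/2}\,Y^\pm_{\nu+1,\eta+2},
\end{equation}
so $u_+$ decreases and $u_-$ increases. At the origin, $u_\pm$ have finite positive limits, $u_-'=O(x)$, and $xu_+'\to0$. Moreover, $xu_+'$ is bounded on $(0,\infty)$, because $x^2S^+_{\nu+1}(x)$ is. Integration by parts gives
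\begin{equation}\label{Ueq}
\Delta_nu_\pm=\int_0^\infty z^{\eta}S^\pm_\nu(xz)\,ze^{-z^2/2}\,dz=\eta u_\pm+xu_\pm',
\end{equation}
or equivalently
\begin{equation}\label{Yeq}
xY_\pm'+\Delta_nY_\pm=-(n-\eta)Y_\pm.
\end{equation}

\begin{lemma}\label{Switch}
For each $\eta\in(0,n)$, the function $\Delta_nY_\pm$ has a unique zero $k_\pm(\eta)>0$, is negative before it, and is positive after it. Positive numbers $\eta,\kappa$ solve~\eqref{System} if and only if
\begin{equation}\label{Match}
\eta<n\qquad\text{and}\qquad\kappa=k_-(\eta)=Vk_+(\eta).
\end{equation}
Such a pair exists for every $V>1$.
\end{lemma}

\begin{proof}
By~\eqref{Yeq},
\begin{equation}\label{H}
H_\pm:=e^{x^2/2}\Delta_nY_\pm=(x^2+\eta-n)u_\pm-xu_\pm'.
\end{equation}
Differentiating, and eliminating $u_\pm''$ by~\eqref{Ueq}, gives
\[
H_\pm'=(2-\eta)(xu_\pm-u_\pm')=-(2-\eta)\,e^{x^2/2}\,Y_\pm'.
\]
Thus $H_+'>0$. For the other sign, multiply~\eqref{Yeq} by $x^{n-1}e^{x^2/2}$ and integrate:
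\begin{equation}\label{Yminus}
-e^{x^2/2}\,Y_-'(x)=(n-\eta)\,x^{1-n}\int_0^xa^{n-1}u_-(a)\,da\geq\frac{n-\eta}{n}\,u_-(0)\,x.
\end{equation}
So $H_-'>0$, and $H_-\to\infty$ at infinity. By~\eqref{H}, $H_\pm(0+)<0$ and $H_+(\sqrt{n-\eta})>0$. This proves the first assertion, with $k_+<\sqrt{n-\eta}$. Equations~\eqref{Yeq} and~\eqref{Yminus} also give
\begin{equation}\label{Hminus}
\frac{H_-(x)}{n-\eta}=x^{2-n}\int_0^xa^{n-1}u_-(a)\,da-u_-(x)<\Big(\frac{x^2}n-1\Big)u_-(x),
\end{equation}
so $k_->\sqrt n$.

The first equation of~\eqref{System} forces $\eta<n$, since its left side is positive. By~\eqref{Uprime} and~\eqref{H}, it says that $H_+(\kappa/V)=0$. By~\eqref{Hminus}, the second says that $H_-(\kappa)=0$. Hence~\eqref{System} is equivalent to~\eqref{Match}.

The zeros $k_\pm(\eta)$ are continuous in $\eta$, because $H_\pm$ is strictly increasing in $x$ and continuous in $\eta$. The bounds above show that $k_-/k_+\to\infty$ as $\eta\nearrow n$. As $\eta\searrow0$ with $x>0$ fixed, $u_\pm(x)\to\infty$ because $\int_0^1z^{\eta-1}dz\to\infty$. On the other hand $u_\pm'(x)$ stays bounded, since the integrand in~\eqref{Uprime} is $O(z^{1-n})$ at $z=0$, uniformly in $\eta$, and $n<2$. So $H_\pm(x)/u_\pm(x)\to x^2-n$, and both zeros tend to $\sqrt n$. Therefore $k_-/k_+$ takes every value $V>1$.
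\end{proof}

\begin{lemma}\label{Profile}
Let $\eta,\kappa>0$ solve~\eqref{System}, and define $R^*$ by~\eqref{Rstar}. There is a positive $\Phi\in\mathbf D$ such that $\Delta_n\Phi\neq0$ a.e., $\Phi+|\Phi'|=O\big(xe^{-x^2/(2r_2)}\big)$ at infinity, and, for every strategy $R$,
\begin{equation}\label{Defect}
\LL\Phi=-(n-\eta)\Phi-|R-R^*|\,|\Delta_n\Phi|.
\end{equation}
\end{lemma}

\begin{proof}
Put $x_*:=\kappa\sqrt{r_1}=(\kappa/V)\sqrt{r_2}$ and
\[
\Phi(x):=\frac{Y_-(x/\sqrt{r_1})}{Y_-(\kappa)}\,\chi(x\leq x_*)+\frac{Y_+(x/\sqrt{r_2})}{Y_+(\kappa/V)}\,\chi(x>x_*).
\]
By~\eqref{Yeq}, $x\Phi'+R^*\Delta_n\Phi=-(n-\eta)\Phi$ on either side of $x_*$. At $x_*$ both pieces equal $1$, and both have $\Delta_n\Phi=0$ by~\eqref{Match}. They therefore have the same slope $-(n-\eta)/x_*$, so $\Phi\in\mathbf D$. The decay at infinity holds because $u_+$ and $xu_+'$ are bounded.

By Lemma~\ref{Switch}, $\Delta_n\Phi<0$ on $(0,x_*)$, where $R\geq R^*$, and $\Delta_n\Phi>0$ on $(x_*,\infty)$, where $R\leq R^*$. Thus
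\[
\LL\Phi+(n-\eta)\Phi=(R-R^*)\Delta_n\Phi=-|R-R^*|\,|\Delta_n\Phi|.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{Main}}\label{SecProof}

\begin{proof}
Let $(\eta,\kappa)$ be any positive solution of~\eqref{System}; one exists by Lemma~\ref{Switch}. Take $\Phi$ from Lemma~\ref{Profile}. Given a strategy $R$, take $\lambda$ and $\phi$ from Proposition~\ref{Ground}, so that $\mathcal I(R)$ exists and equals $n-\lambda$. By~\eqref{Wronskian} and~\eqref{Defect},
\[
W[\Phi,\phi]'=\Big(|R-R^*|\,|\Delta_n\Phi|-\big(\eta-\mathcal I(R)\big)\Phi\Big)\phi\,w\qquad\text{a.e.}
\]
The functions $m\phi$ and $m|\phi'|$ grow at most polynomially, while $\Phi$ and $\Phi'$ have Gaussian decay. Hence $\Phi\phi w$ is integrable, and $W[\Phi,\phi]$ vanishes at infinity as well as at zero. Integrating over $(0,\infty)$ gives
\[
\big(\eta-\mathcal I(R)\big)\int_0^\infty\Phi\,\phi\,w\,dx=\int_0^\infty|R-R^*|\,|\Delta_n\Phi|\,\phi\,w\,dx,
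\]
which is~\eqref{Gap}. The functions $\Phi$, $\phi$, $w$, and $|\Delta_n\Phi|$ are positive a.e. So $\mathcal I(R)\leq\eta$, with equality if and only if $R=R^*$ a.e.

This holds for every positive solution of~\eqref{System}. It identifies $\eta$ as the maximum of $\mathcal I$ and $\kappa\sqrt{r_1}$ as the switching point of the maximizer, so the solution is unique.
\end{proof}

\end{document}
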